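# A Short Analysis of the Primal-Dual Algorithm for Online Non-Uniform Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis proved that his deterministic algorithm for metric uncapacitated Online Facility Location with non-uniform opening costs is $(4\log_2(n+1)+2)$-competitive on $n$ demands. We give a shorter proof of this bound for the same algorithm. It follows a single quantity, the offline cost of the algorithm's current facilities, and compares the algorithm's move with other moves available at the same step. It needs no credits, bids or dual program.

## 1 Introduction

In Online Facility Location, demands appear in a metric space one after another. Each must be connected at once, and permanently, to an open facility. Facilities can be opened at any time, at a price that depends on the location. An algorithm pays for its facilities and for the lengths of its connections.

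**Related Work.** The problem is due to Meyerson [6], who gave a randomized $O(\log n)$-competitive algorithm. Fotakis [4] showed that the optimal ratio is $\Theta(\log n/\log\log n)$. In [3] he gave a much simpler deterministic algorithm, SNFL, with ratio at most $4\log_2(n+1)+2$. His analysis establishes a dual feasibility invariant by contradiction. It then defines a credit for each demand, evaluates the credits by cases, shows by a potential argument that they pay for the facilities, and bounds the assignment cost and the credits by two separate harmonic sums.

The simplest analysis we know of is that of Nagarajan and Williamson [7], which later work such as [2] follows. They describe the algorithm as a dual ascent in which demands bid for facilities. They account for the bids to show that the dual variables pay for both kinds of cost, prove that these variables are feasible after logarithmic scaling, and apply weak duality.

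**Contribution.** We prove the theorem of [3] from one property of SNFL: among the moves that open at most one facility, it takes one that minimizes the offline objective on the demands seen so far. Working with this objective shortens or removes each part of the earlier analyses.

- The invariant follows from one exchange: discard every added facility except the one serving the new demand.
- No accounting is needed for the facility cost, because it is a summand of the objective. The credits of [3, Lemmas 3 and 4] disappear, as do the ascent and the bids of [7].
- The harmonic bound is a weighted average of two comparisons, with opening nothing and with opening an optimal facility. It is needed once and does not use the invariant.

The contribution is the proof, not the bound, and several ingredients are inherited. Our Lemma 1 is equivalent to the invariant of [3]. Our increments $\Delta_t$ equal the credits of [3], although we never compute them, and the estimate in Lemma 3 has counterparts in [3, Corollary 1] and [7]. Paying for both costs with one amount per demand is the plan of [7]. Comparing with the addition of an optimal facility is standard in local search [1], the diminishing returns of facilities are classical [8], and Lemma 2 is the "be the leader" argument of online learning [5]. We use none of these works as a black box.

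**Problem Definition and Notation.** Let $(M,d)$ be a metric space. A *site* is a point $z$ with a finite opening cost $f_z\ge 0$, and a *configuration* is a finite set of sites. We write $S+z$ for $S\cup\{z\}$ and $d(S,u)$ for $\min_{z\in S}d(z,u)$, with $d(\emptyset,u)=\infty$. The demands $u_1,\dots,u_n\in M$ need not be distinct. The offline cost of a configuration $S$ on the first $t$ demands is
$$\mathrm{cost}_t(S)=\sum_{z\in S}f_z+\sum_{s\le t}d(S,u_s).$$
An online algorithm chooses configurations $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_n$, selecting $F_t$ when $u_t$ arrives. It pays the *facility cost* $\sum_{z\in F_n}f_z$ and the *assignment cost* $\sum_t d(F_t,u_t)$. It is $\rho$-competitive if their sum is always at most $\rho\cdot\mathrm{cost}_n(S)$ for every configuration $S$. Logarithms are to base 2, and $H_n=\sum_{j=1}^n 1/j$.

**Organization.** Section 2 states the algorithm and the theorem. Sections 3–5 contain the proof, and Section 6 has closing remarks.

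## 2 The Primal-Dual Algorithm

When $u_t$ arrives, SNFL [3] gives each site $z$ the potential
$$p(z)=\sum_{s\le t}\max\{d(F_{t-1},u_s)-d(z,u_s),\,0\}$$
and selects a site $w$ maximizing $p(w)-f_w$, with arbitrary ties. If this maximum is positive, then $F_t=F_{t-1}+w$. Otherwise $F_t=F_{t-1}$.

We keep two conventions implicit in [3]. The maximum is attained, as it is whenever there are finitely many sites. For $t=1$, the infinite term $d(\emptyset,u_1)$ is common to all sites, and the rule means opening a site that minimizes $f_w+d(w,u_1)$.

**Intuition.** The potential of a site is the total distance saved by opening it. Indeed, for a nonempty configuration $S$ and a site $z\notin S$,
$$\mathrm{cost}_t(S)-\mathrm{cost}_t(S+z)=\sum_{s\le t}\max\{d(S,u_s)-d(z,u_s),\,0\}-f_z. \tag{1}$$
For $S=F_{t-1}$ the right side is $p(z)-f_z$, while sites that are already open have potential zero. Hence SNFL takes the best of its available moves:
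$$\mathrm{cost}_t(F_t)\le\min\{\mathrm{cost}_t(F_{t-1}),\ \mathrm{cost}_t(F_{t-1}+z)\}\qquad\text{for every site } z. \tag{2}$$
For $t=1$ this holds by the convention above. Apart from $F_{t-1}\subseteq F_t$, it is all we use about the algorithm.

**Theorem 1** (Fotakis [3]). *In every metric space and for arbitrary nonnegative opening costs, SNFL is $(4\log(n+1)+2)$-competitive on sequences of $n$ demands.*

### 2.1 Preliminaries

Fix a nonempty configuration $F^*$, for instance an optimal one, and call its members *centers*. Assign each demand $u_t$ to a nearest center, at distance $d_t^*$. Let $A_c$ be the sum of these distances over the demands of center $c$. Put $\mathrm{Fac}^*=\sum_{c\in F^*}f_c$ and $\mathrm{Asg}^*=\sum_{c\in F^*}A_c$, so that $\mathrm{cost}_n(F^*)=\mathrm{Fac}^*+\mathrm{Asg}^*$.

### 2.2 Outline of the Analysis

The increments
$$\Delta_t=\mathrm{cost}_t(F_t)-\mathrm{cost}_{t-1}(F_{t-1})$$
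sum to $\mathrm{cost}_n(F_n)$. This sum bounds the facility cost by definition. We show that it also bounds the assignment cost (Lemmas 1 and 2), and then we bound each increment (Lemma 3).

## 3 Basic Properties

Once the algorithm has moved, further facilities cannot lower the offline cost.

**Lemma 1.** *For every $t\ge0$, the function $\mathrm{cost}_t$ is nondecreasing under inclusion on the configurations that contain $F_t$.*

*Proof.* We use induction on $t$. The case $t=0$ holds because opening costs are nonnegative.

Let $t\ge1$. The gain (1) from adding a site can only decrease as $S$ grows. So it suffices to show that $\mathrm{cost}_t(T)\ge\mathrm{cost}_t(F_t)$ when $T$ is $F_t$ with one site added. Let $z$ be a member of $T$ nearest to $u_t$. Then $T\supseteq F_{t-1}+z$, and these two configurations serve $u_t$ at the same distance. The induction hypothesis and (2) therefore give
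$$\mathrm{cost}_t(T)\ \ge\ \mathrm{cost}_t(F_{t-1}+z)\ \ge\ \mathrm{cost}_t(F_t).\qquad\square$$

## 4 Assignment Cost

**Lemma 2.** *The assignment cost of SNFL is at most $\mathrm{cost}_n(F_n)$.*

*Proof.* Since $F_t\supseteq F_{t-1}$, Lemma 1 gives
$$\Delta_t-d(F_t,u_t)=\mathrm{cost}_{t-1}(F_t)-\mathrm{cost}_{t-1}(F_{t-1})\ge0.$$
Sum over $t$. $\square$

## 5 Facility Cost

It remains to bound $\mathrm{cost}_n(F_n)$, which includes the facility cost.

**Lemma 3.** *If $u_t$ is the $j$-th demand of center $c$ in order of arrival, then*
$$\Delta_t\le d_t^*+\frac{f_c+2A_c}{j}.$$

*Proof.* Let $r=d(F_{t-1},c)$. By (2), the algorithm does at least as well as opening nothing, so
$$\Delta_t\le d(F_{t-1},u_t)\le d_t^*+r. \tag{3}$$
It also does at least as well as adding $c$. We bound $\mathrm{cost}_t(F_{t-1}+c)$ by serving from $c$ both $u_t$ and the $j-1$ earlier demands of $c$. By the triangle inequality, each such earlier demand $u_s$ saves $d(F_{t-1},u_s)-d_s^*\ge r-2d_s^*$. Hence
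$$\Delta_t\le d_t^*+f_c+2A_c-(j-1)r. \tag{4}$$
If $j=1$, the last term is absent and (4) is the claim. Otherwise $r$ is finite, and adding $j-1$ times (3) to (4) cancels it. This leaves $j\Delta_t\le jd_t^*+f_c+2A_c$. $\square$

*Proof of Theorem 1.* The facility cost and, by Lemma 2, the assignment cost are each at most $\mathrm{cost}_n(F_n)=\sum_t\Delta_t$. Summing Lemma 3 over the demands of each center, we find that SNFL pays at most
$$2\sum_{t=1}^n\Delta_t\ \le\ 2H_n\,\mathrm{Fac}^*+(4H_n+2)\,\mathrm{Asg}^*\ \le\ (4H_n+2)\,\mathrm{cost}_n(F^*).$$
Finally, $x\le\log(1+x)$ on $[0,1]$, so $H_n\le\sum_{j=1}^n\log(1+1/j)=\log(n+1)$. $\square$

## 6 Conclusions

The guarantee of SNFL follows from the greedy property (2) by two independent arguments. Lemmas 1 and 2 compare the online cost with the offline cost of the same facilities, and use neither the triangle inequality nor $F^*$. Lemma 3 compares that offline cost with the cost of $F^*$, and uses no induction.

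The exchange in Lemma 1 applies to every nonempty configuration $T\supseteq F_{t-1}$. Thus, although SNFL opens at most one facility per step, $F_t$ minimizes $\mathrm{cost}_t$ over all extensions of $F_{t-1}$. Our proof does not settle the question, raised in [3], of whether the ratio of SNFL is in fact $o(\log n)$.
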